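# Duality theorem for the stochastic optimal control problem with a measurable cost function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of the drift of a diffusion with prescribed initial and terminal laws. The diffusion matrix is given, bounded, Lipschitz and uniformly nondegenerate. We prove the duality theorem for every finite, nonnegative Borel cost function that is uniformly superlinear in the control. Neither continuity nor convexity is assumed, and infinite values are allowed if the cost is lower semicontinuous in the control. The dual variables are Sobolev supersolutions of the Hamilton–Jacobi–Bellman equation. If the cost grows at least quadratically and its infimum over the controls is bounded, they can be taken to be solutions, which are classical when the Hamiltonian is locally Hölder continuous. Examples show that uniform superlinearity cannot be weakened to pointwise superlinearity, and that the exponent 2 cannot be lowered, even for smooth, strictly convex costs.

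*Keywords:* Duality theorem; Stochastic optimal transport; Measurable cost; Hamilton–Jacobi–Bellman equation

## 1. Introduction

Let $\mathcal M_1(\mathbf R^d)$ be the space of Borel probability measures on $\mathbf R^d$ with the weak topology. The Monge–Kantorovich problem asks for the least value of $E[c(\xi_0,\xi_1)]$ over random variables $\xi_0,\xi_1$ with given laws $P_0,P_1\in\mathcal M_1(\mathbf R^d)$. Its duality theorem needs no regularity of the cost: it holds for every finite, nonnegative Borel function $c$ (see [4,14]). We prove a theorem of similar generality for the stochastic control problem

$$V(P_0,P_1):=\inf\Big\{E\Big[\int_0^1L(t,X(t);\beta_X(t,X))\,dt\Big]\ \Big|\ X\in\mathcal A,\ X(0)\sim P_0,\ X(1)\sim P_1\Big\}.\tag{1.1}$$

Here $\mathcal A$ consists of the processes $dX=\beta_X(t,X)\,dt+\sigma(t,X(t))\,dW_X$ whose drift is a functional of their own past, and $\sigma$ is fixed. Put

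$$\mathcal L:=\partial_t+\tfrac12\operatorname{tr}(\sigma\sigma^*D_x^2),\qquad H(t,x;z):=\sup_{u\in\mathbf R^d}\{\langle z,u\rangle-L(t,x;u)\}.$$

For $\sigma=I$, Mikami and Thieullen [20, Theorem 2.1] proved that

$$V(P_0,P_1)=\sup_\varphi\Big\{\int\varphi(1,x)P_1(dx)-\int\varphi(0,x)P_0(dx)\Big\},\tag{1.2}$$

where $\varphi$ runs over the classical solutions, with $\varphi(1,\cdot)\in C_b^\infty(\mathbf R^d)$, of the Hamilton–Jacobi–Bellman (HJB) equation

$$\mathcal L\varphi+H(t,x;D_x\varphi)=0.\tag{1.3}$$

Their hypotheses are as follows.

- (A.1) $L\ge c|u|^\delta-C$ for some $c>0$ and $\delta>1$.
- (A.2) $\log(1+L)$ is uniformly continuous in $(t,x)$, uniformly in $u$.
- (A.3) $L$ is nonnegative and $C^3$, $D_u^2L>0$, $L(\cdot,\cdot;0)$ is bounded, $|D_xL|\le C(1+L)$, and $D_uL$ is bounded for bounded $u$.
- (A.4) Either $\delta=2$, or $1+L(t,x;u)\le C(1+L(t,y;u))$ for all $t,x,y,u$.

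Tan and Touzi [22] extended the duality to controlled diffusion matrices and path-dependent costs. Their cost is continuous, convex in the control, of power growth and uniformly continuous in time. Jumps are treated in [12,18], and a derivation from weak transport is given in [2]. The abstract duality theorem for weak transport [3] applies once the cost is known to be convex and lower semicontinuous in the terminal law, which for a measurable $L$ is a large part of the problem.

The closest result to ours is due to Mikami [19, Theorem 3 and Corollary 1]. He allows $\sigma\in C_b^1$, removes (A.2), and weakens (A.1) to uniform superlinearity. He assumes that $L$ is continuous and convex in $u$, that $\partial_tL$ and $D_xL$ are bounded for bounded $u$, and that the second alternative of (A.4) holds. His dual variables are viscosity solutions, and classical solutions under further assumptions.

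For bounded, Lipschitz, uniformly nondegenerate $\sigma$ we prove the following.

1. Formula (1.2) holds for every finite Borel cost $L\ge0$ that is uniformly superlinear in $u$, with $\varphi$ running over Sobolev supersolutions of (1.3) (Theorem 2.1). The value $+\infty$ is allowed if $L$ is lower semicontinuous in $u$. The superlinearity must be uniform (Proposition 2.1).
2. If moreover $L\ge c|u|^2-C$ and $\inf_uL$ is bounded, solutions of (1.3) suffice, again without regularity or convexity of $L$. They are classical if $H$ is locally Hölder continuous. For $\sigma=I$, slower growth is allowed under a modulus of continuity in $x$, and this contains the theorem of [20] (Theorem 2.2).
3. The exponent 2 is sharp. For each $\delta\in(1,2)$ there is a smooth, strictly convex cost satisfying (A.1), with $d=1$ and $\sigma=1$, for which (1.3) has no classical solution (Theorem 2.3).

We do not treat degenerate or controlled diffusion matrices, and we do not claim that the supremum in (1.2) is attained.

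Dualizing the Fokker–Planck equation to obtain supersolutions is an idea of Fleming and Vermes [8]; see [11,13] for transport problems. In those works measures are paired with continuous functions, which requires semicontinuity of the cost. We show that flows of bounded cost are weakly compact in $L^1$, and pair them with $L^\infty$ instead.

To dispense with convexity, we realize a randomized drift by an element of $\mathcal A$ with the same marginals. This inverts a Markovian projection, a problem studied for diffusion coefficients in [16]. The construction uses an ordered family of solutions of one scalar conservation law, as in Brenier's level set formulation [5], and a concatenation of path segments in the spirit of [6].

The results are stated in Section 2. Section 3 contains the lemmas and Section 4 the proofs. The Appendix records the known theorems that we use.

## 2. Duality theorem and applications

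Put $Q:=(0,1)\times\mathbf R^d$. We assume throughout:

**(B.0)** $\sigma:[0,1]\times\mathbf R^d\to\mathbf R^{d\times d}$ is bounded and Lipschitz continuous, and $\sigma\sigma^*$ is uniformly positive definite.

As in [19,20], a continuous process $\{X(t)\}_{0\le t\le1}$ belongs to $\mathcal A$ if

$$X(t)=X(0)+\int_0^t\beta_X(s,X)\,ds+\int_0^t\sigma(s,X(s))\,dW_X(s).$$

Here $W_X$ is a Brownian motion for the filtration generated by $X$, the map $\beta_X:[0,1]\times C([0,1])\to\mathbf R^d$ is Borel, and $\beta_X(t,\cdot)$ is $\mathcal B(C([0,t]))_+$-measurable. In (1.1), $\inf\emptyset=\infty$.

Let $\mathcal W$ be the space of bounded continuous functions $\varphi$ on $[0,1]\times\mathbf R^d$ that lie in $W_p^{1,2}((0,1)\times B)$ for every ball $B$ and every $p<\infty$, and satisfy

$$\varphi(1,\cdot)\in C_b^\infty(\mathbf R^d),\qquad \mathcal L\varphi\in L^\infty(Q).$$

For such $\varphi$, the gradient $D_x\varphi$ is bounded and continuous (see the Appendix). The set of supersolutions is

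$$\mathcal S:=\{\varphi\in\mathcal W\mid \mathcal L\varphi+H(t,x;D_x\varphi)\le0\ \text{ a.e. in }Q\}.$$

Our assumptions on the cost are:

**(B.1)** $L:[0,1]\times\mathbf R^d\times\mathbf R^d\to[0,\infty]$ is Borel. For each $(t,x)$, the function $L(t,x;\cdot)$ is either finite everywhere or lower semicontinuous.

**(B.2)** $\inf_{t,x}L(t,x;u)/|u|\to\infty$ as $|u|\to\infty$.

**Theorem 2.1** (Duality Theorem). *Suppose that* (B.0)–(B.2) *hold. Then for all $P_0,P_1\in\mathcal M_1(\mathbf R^d)$,*

$$V(P_0,P_1)=\sup_{\varphi\in\mathcal S}\Big\{\int\varphi(1,x)P_1(dx)-\int\varphi(0,x)P_0(dx)\Big\}\in[0,\infty].\tag{2.1}$$

*If every $L(t,x;\cdot)$ is lower semicontinuous and $V(P_0,P_1)<\infty$, then* (1.1) *has a minimizer.*

**Remark 2.1.** (i) The theorem covers $L=a(t,x)|u|^\delta+c(t,x)$ for $\delta>1$ and arbitrary Borel functions $a\ge1$, $c\ge0$. It covers nonconvex costs such as $(|u|^2-1)^2$ and $|u|^2+1_{\{u\ne0\}}$. To any of these one may add the constraint that $(t,X(t),\beta_X)$ lie, for a.e. $t$, in a Borel set whose sections in $u$ are closed.

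(ii) Smooth supersolutions do not suffice. Let $\sigma=I$, $P_0=\delta_0$, $P_1=N(0,I)$ and $L=|u|^2+1_F(x)$, where $F$ is closed, nowhere dense and of positive measure. A minimizer of zero cost would be a Brownian motion spending no time in $F$, so $V(P_0,P_1)>0$. But every $\varphi\in\mathcal S\cap C^{1,2}$ satisfies $\mathcal L\varphi\le0$ by continuity, and so contributes at most $0$ to (2.1).

(iii) The noise cannot be omitted. If $\sigma=0$ and $L=|u|^2+1_{\{x\neq0\}}$, then $V(\delta_0,\delta_0)=0$, while $\varphi=t$ solves (1.3) almost everywhere.

The duality can also be written with value functions, as in [19,22]. For $f\in C_b^\infty(\mathbf R^d)$ put

$$u_f(x):=\sup\Big\{E\Big[f(X(1))-\int_0^1L(t,X(t);\beta_X(t,X))\,dt\Big]\ \Big|\ X\in\mathcal A,\ X(0)=x\Big\}.$$

**Corollary 2.1.** *Suppose that* (B.0)–(B.2) *hold. Then $V$ is convex and lower semicontinuous on $\mathcal M_1(\mathbf R^d)^2$, each $u_f$ is upper semicontinuous, and*

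$$V(P_0,P_1)=\sup_{f\in C_b^\infty(\mathbf R^d)}\Big\{\int f\,dP_1-\int u_f\,dP_0\Big\}.$$

The next result shows that the uniformity in (B.2) is needed, even for a convex cost with $L\ge|u|$ and quadratic growth at every point.

**Proposition 2.1.** *Let $d=1$ and $\sigma=1$. Let $k:\mathbf R\to[0,\infty)$ be a Borel function with integral $1$ that is essentially unbounded on every interval, and put*

$$L(x;u):=|u|+\frac{u^2}{1+k(x)}.$$

*For $P_0=\delta_0$ and $P_1=N(1,1)$, the left side of* (2.1) *is at least $5/4$ and the right side is at most $1$.*

We next ask when supersolutions can be replaced by solutions. Let $\Delta(r)\in[0,\infty]$ be the least constant such that

$$1+L(t,y;u)\le(1+\Delta(r))(1+L(t,x;u))\quad\text{for all }t,u\text{ and }|x-y|\le r.$$

**(B.3)** $\sup_{t,x}\inf_uL(t,x;u)<\infty$.

**(B.4)** One of the following holds, where $c>0$:

(i) $L\ge c|u|^2-C$;

(ii) $\sigma=I$, $L\ge c|u|^\delta-C$ for some $\delta\in(1,2)$, and $\Delta(r)=o(r^{2-\delta})$ as $r\to0$;

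(iii) $\sigma=I$ and $\Delta(r)=O(r)$ as $r\to0$.

**Theorem 2.2.** *Suppose that* (B.0)–(B.4) *hold. For each $f\in C_b^\infty(\mathbf R^d)$ there is a unique $\varphi_f\in\mathcal W$ that solves* (1.3) *a.e. and satisfies $\varphi_f(1,\cdot)=f$. For all $P_0,P_1\in\mathcal M_1(\mathbf R^d)$,*

$$V(P_0,P_1)=\sup_{f\in C_b^\infty(\mathbf R^d)}\Big\{\int f\,dP_1-\int\varphi_f(0,x)P_0(dx)\Big\}.\tag{2.2}$$

*If $H$ is locally Hölder continuous on $[0,1]\times\mathbf R^d\times\mathbf R^d$, then $\varphi_f\in C^{1,2}([0,1)\times\mathbf R^d)$ is a classical solution.*

**Remark 2.2.** Under (B.2) and (B.3), the supremum defining $H(t,x;z)$ for bounded $z$ can be restricted to bounded $u$. Hence $H$ is locally Hölder continuous whenever $L$ is. Also, $|D_xL|\le C(1+L)$ gives $\Delta(r)\le e^{Cr}-1$. Thus Theorem 2.2 yields [20, Theorem 2.1] without (A.2), (A.4), convexity or the bound on $D_uL$. When $\delta\ge2$, the bound on $D_xL$ is also unnecessary.

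For $\delta<2$, smoothness and convexity cannot replace (B.4).

**Theorem 2.3.** *Let $d=1$, $\sigma=1$ and $1<\delta<2$. There is $L\in C^\infty([0,1]\times\mathbf R\times\mathbf R)$, all of whose derivatives are bounded for bounded $u$, such that*

$$(1+u^2)^{\delta/2}\le L\le C(1+u^2),\qquad D_u^2L>0,$$

*and* (1.3) *has neither a solution in $C^{1,2}([0,1)\times\mathbf R)$ nor an a.e. solution in $\mathcal W$.*

For this cost the duality over solutions fails for every pair of marginals, while (2.1) remains true.

## 3. Lemmas

We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_1$ for the norm of $L^1(Q)$. Let $p(s,x;t,y)$ be the transition density of $dX=\sigma\,dW$, and put $S_{s,t}h(x):=\int p(s,x;t,y)h(y)\,dy$. For $f\in C_b^\infty(\mathbf R^d)$, $g\in L^\infty(Q)$ and $m\in L^1(Q;\mathbf R^d)$, define

$$v_f(s,x):=S_{s,1}f(x),\qquad \mathcal Gg(s,x):=\int_s^1S_{s,t}[g(t,\cdot)](x)\,dt,$$

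$$\rho^0(t,y):=\int p(0,x;t,y)P_0(dx),\qquad Km(t,y):=\int_0^t\!\!\int\langle D_xp(s,x;t,y),m(s,x)\rangle\,dx\,ds.$$

The elements of $\mathcal W$ are exactly the functions $\varphi=v_f+\mathcal Gg$, and $\mathcal L\varphi=-g$ (Appendix (i)).

Put $\omega_h(r):=\sup_{|x-y|\le r}|h(x)-h(y)|$. We have $\int D_xp\,dy=0$ and $|h(y)-h(x)|\le\omega_h(r)(1+|x-y|/r)$. The Gaussian bound on $D_xp$ therefore gives, for bounded $h$ and $\kappa>0$,

$$\|D_xS_{s,t}h\|\le C\,\frac{\omega_h(\sqrt{t-s})}{\sqrt{t-s}},\qquad \|e^{-\kappa t}Km\|_1\le\frac C{\sqrt\kappa}\|e^{-\kappa t}m\|_1.\tag{3.1}$$

By Fubini's theorem,

$$\int_Qg\,Km=\int_Q\langle D_x\mathcal Gg,m\rangle,\qquad\int_Qg\rho^0=\int\mathcal Gg(0,\cdot)\,dP_0,\qquad\int Km(t,y)\,dy=0\ \text{ for a.e. }t.\tag{3.2}$$

Taking $g=\mathcal L\psi$, we see that an identity $R=\lambda\rho^0+Km$ implies

$$\lambda\int\psi(0,\cdot)\,dP_0+\int_Q\{R\,\mathcal L\psi+\langle m,D_x\psi\rangle\}=0\qquad(\psi\in C_c^\infty([0,1)\times\mathbf R^d)).\tag{3.3}$$

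A *controlled process* is a solution of $dX=\beta(t)\,dt+\sigma(t,X(t))\,dW$ on any filtered probability space, with $\beta$ progressively measurable and $E\int_0^1|\beta|\,dt<\infty$. The first lemma also holds, with the same proof, for any other initial time.

**Lemma 3.1.** *Let $X$ be a controlled process.*

(i) *If $s<1$ and $\zeta$ is an $\mathcal F_s$-measurable random vector, then the measure $dt\,P(X(t)\in dx,\zeta\in dz)$, restricted to $t>s$, is absolutely continuous with respect to $dt\,dx\,P(\zeta\in dz)$.*

(ii) *The densities $\rho$ of $dt\,P(X(t)\in dx)$ and $m$ of $dt\,E[\beta(t);X(t)\in dx]$ satisfy $\rho=\rho^0+Km$, where $P_0$ is the law of $X(0)$.*

(iii) *For $\varphi\in\mathcal W$, the process $\varphi(t,X(t))-\int_0^t\{\mathcal L\varphi+\langle\beta(s),D_x\varphi\rangle\}(s,X(s))\,ds$ is a martingale.*

**Proof.** Put

$$\Gamma(t,y):=p(s,X(s);t,y)+\int_s^t\langle D_xp(r,X(r);t,y),\beta(r)\rangle\,dr.$$

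This is integrable in $(\omega,t,y)$. Let $Z$ be bounded and $\mathcal F_s$-measurable. For $g\in C_c^\infty(Q)$ we have $\mathcal Gg\in C_b^{1,2}$, and Itô's formula gives

$$E\Big[Z\int_s^1g(t,X(t))\,dt\Big]=E\Big[Z\int_s^1\!\!\int g\,\Gamma\,dy\,dt\Big].\tag{3.4}$$

Both sides are finite signed measures in $g$, so (3.4) holds for all bounded Borel $g$. By a monotone class argument, $Zg(t,y)$ can be replaced by any bounded Borel function of $(t,y,\zeta)$. This proves (i), and the choice $s=0$, $Z=1$ proves (ii).

The right side of (3.4) equals $E[Z\{\mathcal Gg(s,X(s))+\int_s^1\langle\beta(r),D_x\mathcal Gg(r,X(r))\rangle dr\}]$, which proves (iii) for $\mathcal Gg$. For $v_f\in C_b^{1,2}$, (iii) is Itô's formula. □

Call $(\rho,m)\in L^1(Q)\times L^1(Q;\mathbf R^d)$ *admissible* if $\rho\ge0$ and $m=0$ a.e. on $\{\rho=0\}$. Call it a *flow from $P_0$* if in addition $\rho=\rho^0+Km$.

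By Lemma 3.1, every controlled process generates a flow. Conversely, by (3.2), (3.3) and the superposition principle (Appendix (ii)), every flow from $P_0$ is generated by a controlled process with initial law $P_0$ and drift $(m/\rho)(t,X(t))$. The terminal law $P_1$ of any process that starts with law $P_0$ and generates $(\rho,m)$ is determined by

$$\int f\,dP_1=\int v_f(0,\cdot)\,dP_0+\int_Q\langle D_xv_f,m\rangle\qquad(f\in C_b^\infty(\mathbf R^d)).\tag{3.5}$$

We then speak of a *flow from $P_0$ to $P_1$*.

A *gauge* is a convex nondecreasing function $\Theta:[0,\infty)\to[0,\infty)$ with $\Theta(r)/r\to\infty$ as $r\to\infty$.

**Lemma 3.2.** (i) *If $\{m_n\}$ is bounded in $L^1$ and $\sup_n\int_{\{|x|>R\}}|m_n|\to0$ as $R\to\infty$, then $\{Km_n\}$ is relatively compact in $L^1(Q)$.*

(ii) *Let $(\rho_n,m_n)$ be admissible, with $h_n:=\rho_n-Km_n\to h$ in $L^1(Q)$. Suppose that $\int_Q\rho_n\Theta(|m_n|/\rho_n)$ is bounded for some gauge $\Theta$. Then along a subsequence $\rho_n\to\rho$ strongly and $m_n\to m$ weakly in $L^1$, where $(\rho,m)$ is admissible and $\rho-Km=h$.*

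**Proof.** (i) Consider the map that sends $(s,x)\in[0,1]\times\mathbf R^d$ to the function $1_{\{t>s\}}D_xp(s,x;t,y)$ in $L^1(Q;\mathbf R^d)$. It is continuous, because $D_xp$ is continuous for $s<t$ and its Gaussian majorant depends continuously on $(s,x)$ in $L^1$. So the functions $1_{\{t>s\}}\langle D_xp(s,x;t,y),e\rangle$ with $0\le s\le1$, $|x|\le R$, $|e|\le1$ form a compact subset of $L^1(Q)$. Its closed convex hull is compact, and a fixed multiple of this hull contains every $K(m_n1_{\{|x|\le R\}})$. The remainders are uniformly small for large $R$, since $K$ is bounded.

(ii) By (3.2), $\|\rho_n\|_1=\int_Qh_n$ is bounded. For each $\varepsilon>0$ we have $r\le C_\varepsilon+\varepsilon\Theta(r)$, and hence

$$\int_A|m_n|\le C_\varepsilon\int_A\rho_n+C\varepsilon\qquad(A\subset Q\text{ measurable}).\tag{3.6}$$

In particular $\|m_n\|_1$ is bounded. Put $\chi_R(x):=(|x|/R-1)^+\wedge1$. By (3.1) and (3.2),

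$$\int_Q\chi_R\rho_n\le\int_Q\chi_R|h_n|+CR^{-1}\|m_n\|_1.$$

Thus $\{\rho_n\}$ has uniformly small tails, and by (3.6) so does $\{m_n\}$. By (i), a subsequence of $\rho_n=h_n+Km_n$ converges strongly. Along it, (3.6) shows that $\{m_n\}$ is uniformly integrable, and the Dunford–Pettis theorem gives a weakly convergent subsequence. Inequality (3.6) passes to the limit. With $A=\{\rho=0\}$ it shows that the limit is admissible. □

The next three lemmas are needed only for nonconvex costs.

**Lemma 3.3.** *Every flow $(\rho,m)$ from $P_0$ is a strong $L^1$ limit of flows $(\rho_n,m_n)$ from $P_0$ such that each $m_n/\rho_n$ is bounded.*

**Proof.** Let $X$, with drift $\beta$, generate $(\rho,m)$. Put $\beta_n:=\beta1_{\{|\beta|\le n\}}$ and solve $dX_n=\beta_n\,dt+\sigma(t,X_n)\,dW$ with $X_n(0)=X(0)$. Apply Itô's formula to $(\varepsilon+|X_n-X|^2)^{1/2}$ and let $\varepsilon\to0$. Since $\sigma$ is Lipschitz, Gronwall's lemma gives

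$$\sup_tE|X_n(t)-X(t)|\le CE\int_0^1|\beta_n-\beta|\,dt\to0.$$

So the flows of $X_n$ converge to $(\rho,m)$ as distributions.

By the de la Vallée Poussin theorem, $E\int_0^1\Theta(|\beta|)\,dt<\infty$ for some gauge. Jensen's inequality and Lemma 3.2(ii) then give weak convergence in $L^1$. The flows from $P_0$ with bounded $m/\rho$ form a convex set, whose weak and strong closures coincide. □

In the next two lemmas, $(\rho,m)$ is a flow from $P_0$ to $P_1$, and $U:Q\times(0,1)\to\mathbf R^d$ is a Borel map with

$$\rho U\in L^1(Q\times(0,1)),\qquad\rho\int_0^1U(\cdot,r)\,dr=m.\tag{3.7}$$

For a function $R$ on $Q$ put

$$F(R):=\rho\int_0^11_{\{r\rho<R\}}U(\cdot,r)\,dr.$$

**Lemma 3.4.** *There are functions $R_\lambda\in L^1(Q)$, $\lambda\in\mathbf Q\cap[0,1]$, nondecreasing in $\lambda$, such that $R_0=0$, $R_1=\rho$ and*

$$R_\lambda=\lambda\rho^0+KF(R_\lambda).\tag{3.8}$$

**Proof.** Take $(\rho_n,m_n)$ from Lemma 3.3, and put $b_n:=m_n/\rho_n$, with $b_n=0$ where $\rho_n=0$. Choose $k_n\to\infty$ with $k_n\|\rho_n-\rho\|_1\to0$, and set

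$$U_n:=b_n+U1_{\{|U|\le k_n\}}-\int_0^1U1_{\{|U|\le k_n\}}\,dr.$$

Then $U_n$ is bounded and $\rho_n\int_0^1U_n\,dr=m_n$. Since $\rho_nU1_{\{|U|\le k_n\}}\to\rho U$ and $m_n\to m$ in $L^1$, (3.7) gives $\rho_nU_n\to\rho U$ in $L^1(Q\times(0,1))$.

Define $F_n$ from $(\rho_n,U_n)$ as $F$ was defined from $(\rho,U)$. Pointwise, $|F_n(R)-F_n(R')|\le\|U_n\||R-R'|$. By (3.1) with large $\kappa$ and the contraction principle, the equation $R=\lambda\rho^0+KF_n(R)$ has a unique solution $R^n_\lambda\in L^1(Q)$. Uniqueness gives $R_0^n=0$ and $R_1^n=\rho_n$.

For $\lambda>\lambda'$, the function $w:=(R_\lambda^n-R^n_{\lambda'})/(\lambda-\lambda')$ solves $w=\rho^0+K(cw)$ with a bounded vector field $c$. This linear equation also has only one solution in $L^1$. By Lemma 3.1(ii), that solution is the density of the diffusion with drift $c$, which exists by Girsanov's theorem. Hence $w\ge0$, and $R^n_\lambda$ is nondecreasing in $\lambda$.

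We have $|F_n(R^n_\lambda)|\le\rho_n\int_0^1|U_n|\,dr$, and the right side converges in $L^1$. By Lemma 3.2(i) and a diagonal argument, we may assume that $R_\lambda^n\to R_\lambda$ in $L^1$ and a.e. for every rational $\lambda$. In particular $\rho_n\to\rho$ a.e. At a.e. point of $\{\rho>0\}$,

$$1_{\{r\rho_n<R_\lambda^n\}}\to1_{\{r\rho<R_\lambda\}}\qquad\text{for all }r\ne R_\lambda/\rho.$$

Dominated convergence and $\rho_nU_n\to\rho U$ now give $F_n(R^n_\lambda)\to F(R_\lambda)$ in $L^1$. This proves (3.8). □

**Lemma 3.5.** *There is $X\in\mathcal A$ with $X(0)\sim P_0$ and $X(1)\sim P_1$ such that, for every Borel function $G\ge0$,*

$$E\int_0^1G(t,X(t),\beta_X(t,X))\,dt=\int_Q\int_0^1G(t,x,U(t,x,r))\rho(t,x)\,dr\,dt\,dx.\tag{3.9}$$

**Proof.** *Step 1: a process with a random label.* Give $Q\times(0,1)$ the probability $P':=\rho\,dt\,dx\,dr$, and put

$$\Lambda(t,x,r):=\inf\{\lambda\in\mathbf Q\cap[0,1]\mid r\rho(t,x)<R_\lambda(t,x)\}.$$

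By (3.2) and (3.8), $P'(r\rho<R_\lambda)=\int_QR_\lambda=\lambda$. For rational $\lambda<\lambda'$,

$$\{r\rho<R_\lambda\}\subset\{\Lambda\le\lambda\}\subset\{r\rho<R_{\lambda'}\}.$$

The first two events therefore coincide a.s. Now (3.3) and (3.8) give

$$\int_0^1h(\lambda)\,d\lambda\int\psi(0,\cdot)\,dP_0+E'\big[h(\Lambda)\{\mathcal L\psi+\langle U,D_x\psi\rangle\}\big]=0\tag{3.10}$$

when $h$ is the indicator of $[0,\lambda]$ with $\lambda$ rational. By approximation, (3.10) holds for all continuous $h$.

Put $B(t,x,\lambda):=E'[U\mid t,x,\Lambda=\lambda]$. Sums of products $h(\lambda)\psi(t,x)$ are dense among test functions. So (3.10) says that the conditional laws of $(x,\Lambda)$ given $t$ solve a Fokker–Planck equation in $\mathbf R^{d+1}$. Its drift is $(B,0)$, its diffusion matrix is $\operatorname{diag}(\sigma\sigma^*,0)$, and its initial law is $P_0\otimes\mathrm{Leb}_{[0,1]}$.

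The superposition principle provides a uniformly distributed, $\mathcal F_0$-measurable variable $\eta$ and a controlled process

$$dY=B(t,Y(t),\eta)\,dt+\sigma(t,Y(t))\,dW,\qquad Y(0)\sim P_0,\tag{3.11}$$

such that $(t,Y(t),\eta)$ has the same law under $dt\otimes P$ as $(t,x,\Lambda)$ under $P'$.

By Lemma 3.1(i), this law has a Lebesgue density. Hence, for $\rho\,dt\,dx$-a.e. $(t,x)$, the nondecreasing map $r\mapsto\Lambda(t,x,r)$ has no interval of constancy. It follows that

$$r=\mathrm{Leb}\{r'\mid\Lambda(t,x,r')\le\Lambda(t,x,r)\}\qquad P'\text{-a.s.}$$

So $r$ is a measurable function of $(t,x,\Lambda)$, and $B(t,x,\Lambda)=U$ a.s. Thus $Y$ and its drift satisfy (3.9).

*Step 2: reading the label from the path.* Choose $1=s_0>s_1>\cdots\to0$ such that $Y(s_k)$ has a density for $k\ge1$. By Lemma 3.1(i) with $\zeta=Y(s_k)$, there is $t_k\in(s_k,s_{k-1})$ such that $(Y(s_k),Y(t_k))$ has a joint density. Put $t_0:=1$ and $I_k:=[t_k,t_{k-1}]$. Then $s_k,t_k\in I_{k+1}$.

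Evaluate the conditional distribution function of the first coordinate of $Y(s_k)$, given $Y(t_k)$, at that coordinate. The result is uniform and independent of $Y(t_k)$. Inserting it into the conditional quantile function of $\eta$ given $Y(t_k)$, we obtain a Borel map $\Psi_k$ with

$$\big(Y(t_k),\Psi_k(Y(s_k),Y(t_k))\big)\sim(Y(t_k),\eta).\tag{3.12}$$

Let $\gamma_k(y,\lambda;\cdot)$ be the conditional law of $Y|_{I_k}$ given $(Y(t_k),\eta)=(y,\lambda)$. Define a transition from paths on $I_{k+1}$ to paths on $I_k$ as follows: given $X|_{I_{k+1}}$, put $\eta_k:=\Psi_k(X(s_k),X(t_k))$ and draw $X|_{I_k}$ from $\gamma_k(X(t_k),\eta_k;\cdot)$. By (3.12), this transition carries the law of $Y|_{I_{k+1}}$ to that of $Y|_{I_k}$.

Kolmogorov's extension theorem gives a Markov chain of segments with these marginals and transitions. They join into a continuous process $X$ on $(0,1]$ with $(\eta_k,X|_{I_k})\sim(\eta,Y|_{I_k})$ for every $k$. Put

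$$\beta_X(t,X):=B\big(t,X(t),\Psi_k(X(s_k),X(t_k))\big)\qquad(t_k\le t<t_{k-1}).$$

This is a nonanticipating Borel functional, and (3.9) holds.

Conditionally on the past up to $t_k$, the segment $X|_{I_k}$ solves the equation in (3.11) with label $\eta_k$. Hence, for $s>0$, the process $X(t)-X(s)-\int_s^t\beta_X\,dr$ is a martingale in the filtration of $X$, with bracket $\int_s^t\sigma\sigma^*dr$. By Doob's inequality and $E\int_0^1|\beta_X|\,dt<\infty$, the limit $X(0):=X(0+)$ exists a.s. Its law is $P_0$, since $X(t)\sim Y(t)$ for $t>0$.

By Lévy's theorem, $W_X:=\int\sigma^{-1}(dX-\beta_X\,dt)$ is a Brownian motion in the filtration of $X$. Thus $X\in\mathcal A$. By (3.9) it generates $(\rho,m)$, so $X(1)\sim P_1$. □

The last lemma solves the HJB equation. In case (B.4, i) we adapt the continuation argument of Amann and Crandall [1].

**Lemma 3.6.** *Suppose that* (B.0)–(B.4) *hold and $f\in C_b^\infty(\mathbf R^d)$. Then* (1.3) *has an a.e. solution $\varphi_f\in\mathcal W$ with terminal value $f$. Moreover $\varphi_f\le\varphi$ for every $\varphi\in\mathcal S$ with $\varphi(1,\cdot)=f$.*

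**Proof.** Put $H_n(t,x;z):=\sup_{|u|\le n}\{\langle z,u\rangle-L(t,x;u)\}$. It is Lebesgue measurable in $(t,x)$ by Appendix (iv). By (B.2) and (B.3), there are $C_0$ and $n_0$ such that, for $n\ge n_0$, the function $H_n$ is $n$-Lipschitz in $z$ and

$$-C_0-n_0|z|\le H_n\le H,\qquad|H_n(t,x;0)|\le C_0.$$

By (B.2) again, for each $M$ we have $H_n=H$ on $\{|z|\le M\}$ when $n$ is large.

*Comparison.* Let $\varphi,\psi\in\mathcal W$ and let $c\ge0$ be a constant. We claim that

$$\mathcal L\varphi+H_n(D_x\varphi)\ge\mathcal L\psi+H_n(D_x\psi)-c\ \text{ a.e.}\quad\Longrightarrow\quad\varphi-\psi\le c+\sup_x(\varphi-\psi)(1,x).\tag{3.13}$$

Indeed, $H_n(D_x\varphi)-H_n(D_x\psi)=\langle b,D_x(\varphi-\psi)\rangle$ with $b$ bounded. Apply Lemma 3.1(iii) to $\varphi-\psi$ and the diffusion with drift $b$ started at an arbitrary point. Since gradients in $\mathcal W$ are bounded, (3.13) also holds for $H$. This gives the last assertion of the lemma.

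*Truncated equations.* For $0\le\theta\le1$ there is $\varphi^\theta\in\mathcal W$ with

$$\mathcal L\varphi^\theta+H_n(D_x\varphi^\theta)=(1-\theta)H_n(0),\qquad\varphi^\theta(1,\cdot)=\theta f.$$

To see this, note that by (3.1) the map $Z\mapsto D_x\{\theta v_f+\mathcal G[H_n(Z)-(1-\theta)H_n(0)]\}$ is a contraction for the norm $\|e^{\kappa t}Z\|$ when $\kappa$ is large. By (3.13), $\varphi^0=0$ and

$$\|\varphi^\theta-\varphi^{\theta'}\|\le(C_0+\|f\|)|\theta-\theta'|.\tag{3.14}$$

It suffices to bound $\|D_x\varphi^1\|$ independently of $n$, for then $\varphi^1$ solves (1.3) when $n$ is large. The constants below do not depend on $n$.

For $w\in\mathcal W$ and $t':=(t+r^2)\wedge1$ we have $w(t)=S_{t,t'}w(t')-\int_t^{t'}S_{t,s}\mathcal Lw(s)\,ds$. So (3.1) gives

$$\|D_xw\|\le C\Big(\|D_xw(1,\cdot)\|+\frac1r\sup_t\omega_{w(t)}(r)+r\|\mathcal Lw\|\Big)\qquad(r>0).\tag{3.15}$$

*Case* (B.4, i). Here $|H_n|\le C(1+|z|^2)$. For an integer $N$ put $M_j:=1+\|D_x\varphi^{j/N}\|$. Apply (3.14) and (3.15) to $w=\varphi^{(j+1)/N}-\varphi^{j/N}$. With $C_1$ independent of $N$, we get

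$$M_{j+1}\le M_j+C_1\Big(1+\frac1{Nr}+r(M_j+M_{j+1})^2\Big).$$

Fix $N\ge16C_1^2$ and take $r=N^{-1/2}(M_j+M_{j+1})^{-1}$. Then $M_{j+1}\le3M_j+2C_1$. Since $M_0=1$, this bounds $M_N$.

*Cases* (B.4, ii, iii). Let $r$ be small, $|y|\le r$ and $\alpha:=1+\Delta(r)$. The definition of $\Delta$ gives

$$H_n(t,x+y;\alpha z)\ge\alpha H_n(t,x;z)-\Delta(r).$$

Since $\sigma=I$, the function $\psi(t,x):=\alpha^{-1}\varphi^1(t,x+y)$ satisfies $\mathcal L\psi+H_n(D_x\psi)\le\Delta(r)$. Comparing $\varphi^1$ with $\psi$ by (3.13), and using the bound (3.14) on $\|\varphi^1\|$, we obtain

$$\sup_t\omega_{\varphi^1(t)}(r)\le C(r+\Delta(r)).$$

In case (iii), letting $r\to0$ gives the gradient bound.

In case (ii), $|H_n|\le C(1+|z|^{\delta'})$ with $\delta'=\delta/(\delta-1)$. By (3.15), the number $M:=1+\|D_x\varphi^1\|$ satisfies $M\le C_2(1+\Delta(r)/r+rM^{\delta'})$ for all small $r$. If $M$ is large, take $r=M^{1-\delta'}/(2C_2)$. Then $\Delta(r)/r=o(r^{1-\delta})=o(M)$, so $M/2\le C_2+o(M)$ as $M\to\infty$. This bounds $M$. □

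## 4. Proof of the results

**Proof of Theorem 2.1.** By (B.2) and $L\ge0$, there is a gauge with $L\ge\Theta(|u|)$. Thus any $X\in\mathcal A$ of finite cost is a controlled process. By Lemma 3.1 it spends no time in a Lebesgue null subset of $Q$, and for $\varphi\in\mathcal S$,

$$E[\varphi(1,X(1))-\varphi(0,X(0))]=E\int_0^1\{\mathcal L\varphi+\langle\beta_X,D_x\varphi\rangle\}\,dt\le E\int_0^1L(t,X(t);\beta_X)\,dt.\tag{4.1}$$

This is the inequality "$\ge$" in (2.1). The converse takes three steps.

*Step 1: reduction to flows.* For fixed $z$, the function $H(\cdot,\cdot;z)$ is Lebesgue measurable by Appendix (iv). For fixed $(t,x)$, the function $H(t,x;\cdot)$ is either finite and convex or identically $-\infty$. Hence

$$L^{**}(t,x;u):=\sup_{z\in\mathbf Q^d}\{\langle z,u\rangle-H(t,x;z)\}$$

is the closed convex envelope of $L$ in $u$, and it is Borel outside a null set of points $(t,x)$. Also $\Theta(|u|)\le L^{**}\le L$. For admissible pairs put

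$$J(\rho,m):=\int_{\{\rho>0\}}\rho\,L^{**}(t,x;m/\rho)\,dt\,dx,$$

and put $J:=\infty$ for all other pairs.

The integrand, extended by $0$ at $(0,0)$ and by $\infty$ at the other points with $\rho\le0$, is nonnegative, convex and lower semicontinuous in $(\rho,m)$. At points $(0,m)$ with $m\neq0$, lower semicontinuity follows from superlinearity. By Fatou's lemma $J$ is strongly lower semicontinuous on $L^1\times L^1$. Being convex, it is weakly lower semicontinuous.

We claim that

$$V(P_0,P_1)=\inf\{J(\rho,m)\mid(\rho,m)\text{ is a flow from }P_0\text{ to }P_1\}.\tag{4.2}$$

Jensen's inequality gives "$\ge$". Conversely, take a flow with $J(\rho,m)<\infty$, and let $\varepsilon>0$. By (B.1) and Appendix (iii), (iv), there are measurable $\lambda_i\ge0$ and $u_i$, $0\le i\le d$, such that a.e. on $\{\rho>0\}$,

$$\sum\lambda_i=1,\qquad\sum\lambda_iu_i=\frac m\rho,\qquad\sum\lambda_iL(t,x;u_i)\le L^{**}\Big(t,x;\frac m\rho\Big)+\varepsilon.$$

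Take Borel versions, and let $U(t,x,\cdot)$ equal $u_i$ on consecutive intervals of lengths $\lambda_i$. Then (3.7) holds, the integrability being a consequence of (B.2). Lemma 3.5 gives $X\in\mathcal A$ with the required marginals and cost at most $J(\rho,m)+\varepsilon$. This proves (4.2).

When finite, the infimum in (4.2) is attained, by Lemma 3.2(ii) and (3.5). If $L$ is lower semicontinuous in $u$, we may take $\varepsilon=0$ above. This proves the assertion on minimizers.

*Step 2: the terminal constraint.* Extend $V(P_0,\cdot)$ by $\infty$ to the space of finite signed measures. By (4.2) and (3.5), it is convex. By Lemma 3.2(ii), (3.5) and the lower semicontinuity of $J$, its sublevel sets are compact in $\mathcal M_1(\mathbf R^d)$. They are therefore closed in the Hausdorff topology defined by the pairing with $C_b^\infty(\mathbf R^d)$. The Fenchel–Moreau theorem gives

$$V(P_0,P_1)=\sup_{f\in C_b^\infty}\Big\{\int f\,dP_1-V_{P_0}^*(f)\Big\},\qquad V_{P_0}^*(f):=\sup_{\nu\in\mathcal M_1(\mathbf R^d)}\Big\{\int f\,d\nu-V(P_0,\nu)\Big\}.\tag{4.3}$$

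This remains true if $V(P_0,\cdot)\equiv\infty$, since then $V_{P_0}^*\equiv-\infty$.

*Step 3: the Fokker–Planck constraint.* We show that

$$V_{P_0}^*(f)=\inf\Big\{\int\varphi(0,\cdot)\,dP_0\ \Big|\ \varphi\in\mathcal S,\ \varphi(1,\cdot)=f\Big\}.\tag{4.4}$$

The inequality "$\le$" follows from (4.1). For $h\in L^1(Q)$ put

$$\Phi(h):=\inf\Big\{J(\rho,m)-\int_Q\langle D_xv_f,m\rangle\ \Big|\ \rho-Km=h\Big\}.$$

By (3.5) and (4.2),

$$V^*_{P_0}(f)=\int v_f(0,\cdot)\,dP_0-\Phi(\rho^0).\tag{4.5}$$

If $(\rho,m)$ is admissible and $\rho-Km=h$, then $\|\rho\|_1=\int_Qh$. Superlinearity therefore gives

$$J(\rho,m)-\int_Q\langle D_xv_f,m\rangle\ge\tfrac12J(\rho,m)-C\|h\|_1.$$

Hence $\Phi>-\infty$ and $\Phi(0)=0$. If $h_n\to h$ in $L^1$ and $\Phi(h_n)$ is bounded above, the same inequality bounds $J$ along almost minimizing pairs. Lemma 3.2(ii) then shows that $\Phi$ is lower semicontinuous.

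Since $\Phi$ is also convex and positively homogeneous, it is the supremum of its continuous linear minorants. Thus

$$-\Phi(\rho^0)=\inf_{g\in\mathcal C}\int_Qg\rho^0,\qquad\mathcal C:=\Big\{g\in L^\infty(Q)\ \Big|\ \Phi(h)+\int_Qgh\ge0\text{ for all }h\Big\}.\tag{4.6}$$

Let $g\in\mathcal C$ and $\varphi:=v_f+\mathcal Gg$. Taking $h=\rho-Km$ and using (3.2), we find

$$J(\rho,m)+\int_Q\{g\rho-\langle D_x\varphi,m\rangle\}\ge0\quad\text{for all admissible }(\rho,m).\tag{4.7}$$

Suppose that $H(t,x;D_x\varphi)>g$ on a set of positive measure. By measurable selection, there are a set $A$ of finite positive measure and a bounded measurable $u$ such that $\langle D_x\varphi,u\rangle-L(t,x;u)>g$ on $A$. Then $(\rho,m)=(1_A,1_Au)$ violates (4.7).

Since $\mathcal L\varphi=-g$, we conclude that $\varphi\in\mathcal S$. By (3.2),

$$\int\varphi(0,\cdot)\,dP_0=\int v_f(0,\cdot)\,dP_0+\int_Qg\rho^0.$$

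So (4.5) and (4.6) give "$\ge$" in (4.4). Finally, (4.3) and (4.4) imply (2.1). □

**Proof of Corollary 2.1.** Formula (2.1) expresses $V$ as a supremum of continuous affine functions of $(P_0,P_1)$. By (4.4) with $P_0=\delta_x$,

$$u_f(x)=\inf\{\varphi(0,x)\mid\varphi\in\mathcal S,\ \varphi(1,\cdot)=f\}.$$

Hence $u_f$ is upper semicontinuous, and $\int u_f\,dP_0\le V_{P_0}^*(f)$ by (4.4). Conditioning a process of finite cost on $X(0)$ gives the reverse inequality. Now apply (4.3). □

**Proof of Proposition 2.1.** Here $H(x;z)=\frac14(1+k(x))((|z|-1)^+)^2$. Let $\varphi\in\mathcal S$. Then $\mathcal L\varphi\le0$ a.e., and $H(x;D_x\varphi)$ is essentially bounded. If $|D_x\varphi|>1$ at some point, the continuity of $D_x\varphi$ would make $k$ essentially bounded on an interval. So $|D_x\varphi|\le1$ everywhere. Lemma 3.1(iii), applied to $X(t)=t+W(t)$, shows that the right side of (2.1) is at most $1$.

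Now let $X\in\mathcal A$ have the given marginals and cost at most $2$. Then $1\le E\int_0^1|\beta_X|\,dt\le2$. The one-dimensional heat kernel satisfies $\int_0^1p(0,x;t,y)\,dt\le1$ and $\int_s^1|D_xp(s,x;t,y)|\,dt\le1$. By Lemma 3.1(ii), $\int_0^1\rho(t,y)\,dt\le3$ for a.e. $y$, and hence $E\int_0^1(1+k(X(t)))\,dt\le4$. The Cauchy–Schwarz inequality gives

$$1\le\Big(E\int_0^1|\beta_X|\,dt\Big)^2\le4E\int_0^1\frac{\beta_X^2}{1+k(X(t))}\,dt.$$

So the cost of $X$ is at least $5/4$. □

**Proof of Theorem 2.2.** Lemma 3.6 gives existence, and (3.13) gives uniqueness. Since $\varphi_f$ is the least element of $\mathcal S$ with terminal value $f$, (2.2) follows from (2.1).

If $H$ is locally Hölder continuous, then $g:=H(\cdot,\cdot;D_x\varphi_f)$ is bounded, continuous, and locally Hölder continuous in $x$ uniformly in $t$. By Appendix (i), $\varphi_f=v_f+\mathcal Gg$ belongs to $C^{1,2}([0,1)\times\mathbf R^d)$. □

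The last construction is modelled on the two-phase examples of the Lavrentiev phenomenon [24]. A singular drift can avoid an expensive region whose tip is at $(0,0)$, while a bounded drift cannot. The fact that bridges have finite subquadratic cost was used in [7].

**Proof of Theorem 2.3.** Fix $\gamma$ with $1-1/\delta<\gamma<1/2$. Let $\chi:\mathbf R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Let $q$ be smooth, even and convex, with $q=0$ on $[-1,1]$, $q''\le2$, and $q''=2$ outside $(-2,2)$. Then $v^2/2-4\le q(v)\le v^2$.

For a nonnegative $k\in C_c^\infty((0,1/4))$, to be chosen later, put

$$L(t,x;u):=(1+u^2)^{\delta/2}+\chi(4t)\chi(t^{-\gamma}x)\{k(t)+t^{-1/2}q(t^{1/4}u)\}.$$

For bounded $u$ the second term vanishes when $t$ is small, and we define it to be $0$ at $t=0$. So $L$ has the stated smoothness, convexity and bounds. Moreover,

$$L=(1+u^2)^{\delta/2}\qquad\text{if }t\ge\tfrac12\text{ or }|x|\ge2t^\gamma,\tag{4.8}$$

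$$L\ge k(t)+\tfrac12u^2-4t^{-1/2}\qquad\text{if }0<t\le\tfrac14\text{ and }|x|\le t^\gamma.\tag{4.9}$$

Suppose that $\varphi$ solves (1.3) in either of the two senses. We use processes only while they stay in a fixed compact subset of $[0,1)\times\mathbf R$, so Itô's formula or Lemma 3.1 applies. Put

$$D:=\{(t,x)\mid0\le t\le\tfrac34,\ |x|\le3t^\gamma\},\qquad\Sigma:=\{(t,x)\in D\mid t=\tfrac34\text{ or }|x|=3t^\gamma>0\}.$$

*Step 1: an upper bound.* We show that, with $C_*$ depending only on $\delta$ and $\gamma$,

$$\varphi(T,y)-\varphi(0,0)\le C_*\qquad((T,y)\in\Sigma).\tag{4.10}$$

If $y=\pm3T^\gamma$, put $\ell(t):=\pm3t^\gamma$. Otherwise $T=3/4$; put $\ell(t):=3t^\gamma$ on $[0,1/2]$ and continue linearly to $\ell(T)=y$. Since $(1-\gamma)\delta<1$, the integral $\int_0^T|\ell'|^\delta dt$ is bounded uniformly in $(T,y)$.

Let $\{\xi(\theta)\}_{\theta\in\mathbf R}$ be the stationary Brownian motion conditioned to stay in $(-1,1)$. Its drift is $b_0(x)=-\frac\pi2\tan\frac{\pi x}2$ and its invariant density is $\cos^2\frac{\pi x}2$, so $E[b_0(\xi(0))^2]<\infty$. Put

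$$w(t):=\min(t,T-t)^{1/2},\qquad\theta(t):=\int_{T/2}^tw^{-2}ds,\qquad Y(t):=\ell(t)+w(t)\xi(\theta(t)).$$

Then $Y$ extends continuously to $[0,T]$, with $Y(0)=0$ and $Y(T)=y$. It has unit diffusion coefficient and drift

$$\beta=\ell'+w'\xi(\theta)+w^{-1}b_0(\xi(\theta)).$$

Since $|w'|=1/(2w)$ and $\delta<2$, we have $E\int_0^T(1+\beta^2)^{\delta/2}dt\le C_*$.

For $t\le T\wedge\frac12$ we have $|Y(t)|\ge3t^\gamma-t^{1/2}\ge2t^\gamma$. Thus (4.8) applies along $Y$, and the computation (4.1) on $[0,T]$ gives (4.10).

*Step 2: a lower bound.* Put $b:=1_D\,D_zH(\cdot,\cdot;D_x\varphi)$, which is bounded. Let $X$ be the diffusion with drift $b$ and $X(0)=0$. Its law is equivalent to the Wiener measure $P^W$. On path space define

$$\tau:=\inf\{t>0\mid|X(t)|\ge t^\gamma\}\wedge\tfrac14,\qquad T:=\inf\{t>0\mid|X(t)|\ge3t^\gamma\}\wedge\tfrac34.$$

Since $\gamma<1/2$, the law of the iterated logarithm gives $0<\tau\le T$ a.s. Hence $(T,X(T))\in\Sigma$. On $D$ we have $\mathcal L\varphi+bD_x\varphi=L(\cdot,\cdot;b)$ a.e. By (4.10) and (4.9),

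$$C_*\ge E\int_0^TL(t,X(t);b)\,dt\ge E\int_0^\tau\Big\{k(t)+\frac{b^2}2\Big\}dt-4\ge-\log E^W\Big[e^{-\int_0^\tau k\,dt}\Big]-4.$$

The last inequality follows from Jensen's inequality and Girsanov's formula

$$E^W\big[e^{-\int_0^\tau k\,dt}\big]=E\Big[\exp\Big(-\int_0^\tau k\,dt-\int_0^\tau b\,dW-\frac12\int_0^\tau b^2dt\Big)\Big].$$

We now choose $k$, independently of $\varphi$. Take $\varepsilon>0$ with $-\log(2\varepsilon)>C_*+4$, and then $t_*\in(0,1/4)$ with $P^W(\tau<t_*)\le\varepsilon$. Let $k$ be supported in $(0,t_*)$, with integral $\log(1/\varepsilon)$. Then $E^W[e^{-\int_0^\tau k\,dt}]\le2\varepsilon$, so $C_*\ge-\log(2\varepsilon)-4>C_*$. This contradiction shows that no solution exists. □

## Appendix

We state the known results used above.

**(i) Linear parabolic equations** ([9, Chapter 1], [10, Chapter 6], [17, Chapter IV]). Under (B.0), the functions $p$ and $D_xp$ are jointly continuous for $s<t$, and $\int p\,dy=1$. For $j=0,1$,

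$$|D_x^jp(s,x;t,y)|\le C(t-s)^{-(d+j)/2}\exp\Big(-\frac{c|x-y|^2}{t-s}\Big).$$

For $f\in C_b^\infty(\mathbf R^d)$ and $g\in C_c^\infty(Q)$, the functions $v_f$ and $\mathcal Gg$ belong to $C_b^{1,2}$, with $\mathcal Lv_f=0$ and $\mathcal L\mathcal Gg=-g$.

For $g\in L^\infty(Q)$, we have $\mathcal Gg\in\mathcal W$ and $\mathcal L\mathcal Gg=-g$ a.e. The gradient $D_x\mathcal Gg$ is bounded, continuous, and locally Hölder continuous in $x$ uniformly in $t$. If $g$ itself has these three properties, then $\mathcal Gg\in C^{1,2}([0,1)\times\mathbf R^d)$.

Conversely, the Itô–Krylov formula [15, Section 2.10] and localization show that every $\varphi\in\mathcal W$ equals $v_{\varphi(1,\cdot)}-\mathcal G\mathcal L\varphi$.

**(ii) Superposition principle** ([23, Remark 2.3 and Theorem 2.5]). Let $\{\pi_t\}_{0\le t<1}$ be a Borel family of probability measures on $\mathbf R^N$. Let $A$ and $B$ be Borel coefficients, with $A$ symmetric and nonnegative definite, such that $\int_0^1\!\int(|A|+|B|)\,d\pi_t\,dt<\infty$. Suppose that for all $\psi\in C_c^\infty([0,1)\times\mathbf R^N)$,

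$$\int\psi(0,\cdot)\,d\pi_0+\int_0^1\!\!\int\Big\{\partial_t\psi+\tfrac12\operatorname{tr}(AD^2\psi)+\langle B,D\psi\rangle\Big\}d\pi_t\,dt=0.$$

Then the martingale problem for $(A,B)$ has a solution on $C([0,1];\mathbf R^N)$ whose marginal is $\pi_t$ for $t=0$ and for a.e. $t$.

**(iii) Convex envelopes** ([21, 2.31 and 3.47]). The convex envelope of $\ell:\mathbf R^d\to[0,\infty]$ at $b$ is the infimum of $\sum_{i=0}^d\lambda_i\ell(u_i)$ over all convex combinations $b=\sum_{i=0}^d\lambda_iu_i$. If $\ell$ is finite, the envelope is continuous and so equals $\ell^{**}$. If $\ell$ is lower semicontinuous and superlinear, the envelope equals $\ell^{**}$ and the infimum is attained whenever it is finite.

**(iv) Measurable selection** (the Jankov–von Neumann theorem). The projection onto $Q$ of a Borel set $Z\subset Q\times\mathbf R^N$ is Lebesgue measurable. On this projection there is a Lebesgue measurable map whose graph lies in $Z$.

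## References

[1] H. Amann, M.G. Crandall, On some existence theorems for semi-linear elliptic equations, Indiana Univ. Math. J. 27 (1978) 779–790.

[2] J. Backhoff-Veraguas, G. Pammer, Applications of weak transport theory, arXiv:2003.05338.

[3] M. Beiglböck, G. Pammer, L. Riess, S. Schrott, The fundamental theorem of weak optimal transport, arXiv:2501.16316.

[4] M. Beiglböck, W. Schachermayer, Duality for Borel measurable cost functions, Trans. Amer. Math. Soc. 363 (2011) 4203–4224.

[5] Y. Brenier, $L^2$ formulation of multidimensional scalar conservation laws, Arch. Ration. Mech. Anal. 193 (2009) 1–19.

[6] G. Brunick, S. Shreve, Mimicking an Itô process by a solution of a stochastic differential equation, Ann. Appl. Probab. 23 (2013) 1584–1628.

[7] P. Cannarsa, P. Cardaliaguet, Hölder estimates in space-time for viscosity solutions of Hamilton–Jacobi equations, Comm. Pure Appl. Math. 63 (2010) 590–629.

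[8] W.H. Fleming, D. Vermes, Convex duality approach to the optimal control of diffusions, SIAM J. Control Optim. 27 (1989) 1136–1155.

[9] A. Friedman, Partial Differential Equations of Parabolic Type, Prentice-Hall, 1964.

[10] A. Friedman, Stochastic Differential Equations and Applications, vol. 1, Academic Press, 1975.

[11] I. Guo, G. Loeper, Path dependent optimal transport and model calibration on exotic derivatives, Ann. Appl. Probab. 31 (2021) 1232–1263.

[12] B. Hou, Z. Liu, Semimartingale optimal transport with jumps: a general framework and equivalent formulations, arXiv:2606.27078.

[13] M. Huesmann, D. Trevisan, A Benamou–Brenier formulation of martingale optimal transport, Bernoulli 25 (2019) 2729–2757.

[14] H.G. Kellerer, Duality theorems for marginal problems, Z. Wahrsch. Verw. Gebiete 67 (1984) 399–432.

[15] N.V. Krylov, Controlled Diffusion Processes, Springer, 1980.

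[16] D. Lacker, M. Shkolnikov, J. Zhang, Inverting the Markovian projection, with an application to local stochastic volatility models, Ann. Probab. 48 (2020) 2189–2211.

[17] O.A. Ladyženskaja, V.A. Solonnikov, N.N. Ural'ceva, Linear and Quasi-linear Equations of Parabolic Type, Amer. Math. Soc., 1968.

[18] C. Liu, A. Neufeld, Compactness criterion for semimartingale laws and semimartingale optimal transport, Trans. Amer. Math. Soc. 372 (2019) 187–231.

[19] T. Mikami, Stochastic optimal transport revisited, SN Partial Differ. Equ. Appl. 2 (2021); arXiv:2003.11811.

[20] T. Mikami, M. Thieullen, Duality theorem for the stochastic optimal control problem, Stochastic Process. Appl. 116 (2006) 1815–1835.

[21] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, 1998.

[22] X. Tan, N. Touzi, Optimal transportation under controlled stochastic dynamics, Ann. Probab. 41 (2013) 3201–3240.

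[23] D. Trevisan, Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients, Electron. J. Probab. 21 (2016), paper no. 22.

[24] V.V. Zhikov, On Lavrentiev's phenomenon, Russian J. Math. Phys. 3 (1995) 249–269.
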